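# Row Thresholds for Detecting Column Repetitions in Markov Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-indexed databases with synchronization errors can be matched by first locating the deleted and replicated columns. For noiseless Markov databases with $n$ columns, Bakirtas and Erkip did this with column histograms, using $\omega(n^4)$ rows. This paper determines how far that requirement can be lowered in their model, for exact recovery of the repetition pattern, with fixed parameters and a deletion probability in $(0,1)$. Suppose the detector sees the first database and the joint histograms of $k$ consecutive columns of the second. For fixed $k$, it is necessary and sufficient to have $\omega(n^{2/(d+2\alpha)})$ rows, where $d$ is an explicit integer and $\alpha$ accounts for the Markov memory. For unrestricted detectors, a sharp threshold of order $\log n$ is obtained. Histograms reach it to first order once $k$ exceeds an explicit multiple of $\log\log n$, whereas at any smaller multiple $O(\log n)$ rows do not suffice. In an intermediate range of $k$, the threshold is a power of $\log n$ determined by Rényi entropy rates.

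## I. Introduction

Anonymized records can often be re-identified by comparison with correlated public data [1]. The limits of such attacks have been studied as a database matching problem. Cullina *et al.* [2] treated exact recovery of the row correspondence, and Shirani *et al.* [3] characterized the growth rates at which almost all rows can be matched.

Bakirtas and Erkip [4] introduced column deletions into this problem, and showed that a logarithmic number of already matched rows helps to locate them. In [5], they considered Markov rows with both deletions and replications, and proved that the matching capacity equals the erasure bound. Their scheme uses no matched rows. It recovers the repetition pattern from the number of occurrences of one symbol in each column, since these *collapsed histograms* are all distinct with high probability when there are $\omega(n^4)$ rows. For i.i.d. entries over $q$ symbols, full histograms lower this to $\omega(n^{4/(q-1)})$ [6], a condition used again in [7]. As noted in [6], such conditions matter in the zero-rate regime, where the number of rows is subexponential; see also [8].

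The capacity in [5] is tight, so the room for improvement lies in the detection step. The conditions above are sufficient conditions for one algorithm. They leave open how many rows the best use of histograms requires, and how much richer permutation-invariant features can help.

In this paper, we answer both questions with lower bounds and a detector that meets them. We consider joint histograms of $k$ consecutive columns. These are the column histograms for $k=1$, the transition counts for $k=2$, and the whole shuffled database for large $k$. Collapsed histograms turn out to need exactly $\omega(n^2)$ rows. Every fixed $k$ needs polynomially many rows, and for $k\ge2$ the exponent depends on the Markov memory. Replications, which have no effect on the capacity, can change the exponent for $k\ge3$. For growing $k$, we follow the threshold down to the logarithmic limit that applies to all detectors.

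Section II gives the model. Section III states the thresholds and proves achievability, and Section IV proves the converses. Section V concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. The positive constants $c,C$ depend only on the model parameters, unless stated otherwise, and may change from line to line. An *atom* of a random variable is the probability of a single value.

## II. Problem Formulation

The first two definitions are the model of [5].

**Definition 1 (Markov Database).** The $m\times n$ matrix $\mathbf D^{(1)}=(D_{i,j})$, with $m=m_n$, has i.i.d. rows. Each row is a stationary Markov chain on $[q]$, $q\ge2$, with transition matrix
$$\mathbf P=\gamma\mathbf I+(1-\gamma)\mathbf U,\qquad U_{x,y}=u_y>0,\qquad \sum_yu_y=1,$$
where $-\min_y\frac{u_y}{1-u_y}<\gamma<1$.

**Definition 2 (Repeated Database).** The *repetition pattern* $S^n$ has i.i.d. entries with law $p_S$ on $\{0,\dots,s\}$, where $p_S(s)>0$. We assume that $\delta=p_S(0)$ lies in $(0,1)$. The database $\mathbf D^{(2)}$ is obtained by replacing column $j$ of $\mathbf D^{(1)}$ with $S_j$ copies, for every $j$, and applying a uniform row permutation $\boldsymbol\Theta_n$. Here $\mathbf D^{(1)}$, $S^n$ and $\boldsymbol\Theta_n$ are independent, and $\mathbf P$ and $p_S$ do not depend on $n$.

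**Definition 3 (Joint Histogram).** The *histogram* of a tuple of columns records, for each word, the number of rows that show this word in those columns. For a tuple $J$ of columns of $\mathbf D^{(1)}$, it is denoted by $T(J)$.

**Definition 4 (Order-$k$ Detector).** An *order-$k$ detector* computes an estimate $\hat S^n$ from $\mathbf D^{(1)}$ and the histograms of all windows of at most $k$ consecutive columns of $\mathbf D^{(2)}$, indexed by position. The least possible value of $\Pr(\hat S^n\ne S^n)$ is $P_e(k)$. When both databases are fully available, it is $P_e(\infty)$.

Let $(X_j)$ denote a generic row, and let $P_J$ be the law of $X_J=(X_j)_{j\in J}$. The chain is reversible, $|\gamma|<1$, and
$$\mathbf P^g(x,y)=u_y\big(1+\gamma^gf(x,y)\big),\qquad f(x,y)=\frac{\mathbb 1_{[x=y]}}{u_y}-1. \tag{1}$$
For $g\ge1$, all entries of $\mathbf P^g$ and all $u_y$ are at least $p_0=\min_{x,y}\mathbf P(x,y)>0$. With $\nu=\sum_yu_y^2$,
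$$\Pr(X_j=X_{j+g})=\nu+(1-\nu)\gamma^g\le p_*\triangleq\nu+(1-\nu)\max\{\gamma,\gamma^2\}. \tag{2}$$
Equality holds for $g=1$ or $g=2$. The entropy rate is $\bar H=H(X_2|X_1)$.

**Definition 5 (Threshold Parameters).** The *effective order* and the *dimension* are
$$\ell=1+\Big\lceil\frac{k-1}{s}\Big\rceil,\qquad d=(q-1)\,q^{\ell-2}\big(\ell(q-1)+1\big).$$
The *memory exponent* is $\alpha=\log\delta/\log|\gamma|$ if $k\ge2$ and $\gamma\neq0$, and $\alpha=0$ otherwise. For $\theta\in[0,1]$ and $\kappa>1/\log q$, let $Z_J(\theta)=\sum_wP_J(w)^\theta$ and
$$\Lambda(\theta)=\lim_{L\to\infty}\frac1L\log\inf_{|J|=L}Z_J(\theta),\qquad \xi(\kappa)=\sup_{0<\theta\le1}\frac{1-\kappa\Lambda(\theta)}{\theta}.$$

For $\theta<1$, the ratio $\Lambda(\theta)/(1-\theta)$ is the least Rényi entropy rate obtainable by subsampling a row. If $\gamma=0$, then $\Lambda(\theta)=\log\sum_yu_y^\theta$. Appendix B shows that $\Lambda$ exists and is continuous, that $1\le\xi(\kappa)<\infty$, and that $\xi(\kappa)>1$ exactly when $\kappa\bar H<1$.

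## III. Detection Thresholds and Achievability

**Theorem 1 (Fixed Order).** Fix $k\ge1$ and let
$$m^*=n^{2/(d+2\alpha)}.$$
Then $P_e(k)\to0$ if and only if $m=\omega(m^*)$. If $m=o(m^*)$, then $P_e(k)\to1$.

**Theorem 2 (Unrestricted Detection).** We have $P_e(\infty)\to0$ if and only if $np_*^m\to0$. If $np_*^m\to\infty$, then $P_e(\infty)\to1$. Both statements remain true if $\boldsymbol\Theta_n$ is revealed.

**Theorem 3 (Growing Order).** Let $k\to\infty$ with $\ell/\log\log n\to\kappa\in[0,\infty)$, and fix $\epsilon>0$.

- **(a)** If $\kappa<1/\log q$, then $P_e(k)\to0$ for $\log m\ge(2+\epsilon)\frac{\log n}{d}$, and $P_e(k)\to1$ for $\log m\le(2-\epsilon)\frac{\log n}{d}$.
- **(b)** If $\kappa>1/\log q$, then $P_e(k)\to0$ for $m\ge(\log n)^{\xi(\kappa)+\epsilon}$, and $P_e(k)\to1$ for $m\le(\log n)^{\xi(\kappa)-\epsilon}$.
- **(c)** If $\kappa>1/\bar H$, then $P_e(k)\to0$ for $m\ge(1+\epsilon)\frac{\log n}{\log(1/p_*)}$, and $P_e(k)\to1$ for $m\le(1-\epsilon)\frac{\log n}{\log(1/p_*)}$.

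The following table gives $m^*$ for binary databases.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $\gamma=0,\ s=1$ | $n^2$ | $n^{2/3}$ | $n^{1/4}$ | $n^{1/10}$ |
| $\gamma=\delta=1/2,\ s=1$ | $n^2$ | $n^{2/5}$ | $n^{1/5}$ | $n^{1/11}$ |
| $\gamma=0,\ s=2$ | $n^2$ | $n^{2/3}$ | $n^{2/3}$ | $n^{1/4}$ |

The exponent has the following meaning. A retained column can be exchanged unnoticed with a nearby deleted one only if $d$ linearly independent counts agree, which costs a factor $m^{-d/2}$. When the rows have memory, transition counts also reveal the distances between retained columns. The exchange must then be hidden between two long runs of deletions, which costs a further factor $m^{-\alpha}$.

Collapsing all symbols other than 1 gives a binary chain of the form in Definition 1. Given the collapsed first database, $\mathbf D^{(1)}$ is independent of the pattern and the collapsed histograms. Theorem 1 with $q=2$ and $k=1$ therefore gives the following.

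**Corollary 1 (Collapsed Histograms).** The pattern can be recovered with vanishing error from $\mathbf D^{(1)}$ and the collapsed histograms of $\mathbf D^{(2)}$ if and only if $m=\omega(n^2)$.

Since $P_e(k)$ is nonincreasing in $k$, Theorem 3 identifies the order needed for logarithmically many rows.

**Corollary 2 (Critical Order).** Let $k=\lceil\beta s\log\log n/\bar H\rceil$. If $\beta>1$, then $(1+\epsilon)\log n/\log(1/p_*)$ rows suffice for every $\epsilon>0$. If $0<\beta<1$, then $P_e(k)\to1$ whenever $m=O(\log n)$.

We now describe the detector. Let $a_1<\dots<a_K$ be the retained columns, and set $a_0=0$ and $a_{K+1}=n+1$. Call an increasing sequence $b\in[n]^K$, extended in the same way, *consistent* if
$$T(b_i,\dots,b_{i'})=T(a_i,\dots,a_{i'})\quad\text{for }1\le i\le i'\le K,\ i'-i<\ell. \tag{3}$$

1. Declare adjacent columns of $\mathbf D^{(2)}$ to be replicas if they are identical, which their joint histogram reveals. If $k=1$, do so if their histograms are equal.
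2. Read off the right-hand sides of (3). For $\ell\ge2$ this is possible because any $\ell$ consecutive retained columns are met by a window of length at most $2+(\ell-2)s\le k$.
3. If exactly one sequence is consistent, output it with the multiplicities found in Step 1. Otherwise, declare an error.

With high probability, all gaps $a_i-a_{i-1}$ are at most $C\log n$. Restricting Step 3 to such gaps, dynamic programming on the states $(i,b_{i-\ell+1},\dots,b_i)$ takes $mn^{2+o(1)}$ operations when $\ell=O(\log\log n)$.

For a set $J$ of columns and $z\in[q-1]^{|J|}$, let $\chi_{J,z}=\mathbb 1_{[X_J=z]}$. Those with $J\subseteq J'$, including $J=\emptyset$, form a basis of the functions of $X_{J'}$. Their sums over the rows are therefore equivalent to $T(J')$. Let
$$\mathcal A_t=\{(A,z):\ t\in A\subset\mathbb Z,\ \max A-\min A<\ell,\ z\in[q-1]^{|A|}\}.$$
Counting according to $\min A$ gives
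$$|\mathcal A_t|=(q-1)q^{\ell-1}+(\ell-1)(q-1)^2q^{\ell-2}=d.$$
The first lemma shows that any misalignment at $t$ faces $d$ independent constraints.

**Lemma 1 (Histogram Collisions).** Fix any $m'\ge1$ rows.

- **(i)** Given all columns to the left of $j$, the number of ones in column $j$ among these rows has atoms at most $\min\{1-p_0,\,C/\sqrt{m'}\}$.
- **(ii)** Let $(a_i)$ and $(b_i)$, $|i-t|<\ell$, be any increasing sequences of columns with $a_t\ne b_t$. The sum over these rows of the vector $(\chi_{a(A),z}-\chi_{b(A),z})_{(A,z)\in\mathcal A_t}$ has atoms at most $(C^\ell/m')^{d/2}$.

*Proof.* See Appendix A. ∎

For long windows, most words do not occur in the database, and different bounds are needed. Put $L=\ell-1$ and, for $\rho>0$,
$$\eta=\sup_{|J|=L,\ \max J<j<j'}\Pr\big(T(J,j)=T(J,j')\big),\qquad \tau=\sup_{|J|=L}P_J\{w:P_J(w)>\rho\}.$$

**Lemma 2 (Long Windows).** For $L\ge1$,
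$$\eta\le\exp\Big(-c\,2^{-C\sqrt L}\min_{0\le\theta\le1}m^\theta2^{L\Lambda(\theta)}\Big), \tag{4}$$
$$\eta\le\exp\big(-c(1-\tau)\min\{m,1/\rho\}\big), \tag{5}$$
$$\eta\le(p_*+\tau)^m\exp(2m^2\rho/p_*^2)\quad\text{if }m\rho\le p_*/2. \tag{6}$$
If $\rho=2^{-L(\bar H-\zeta)}$ with $\zeta>0$, then $\tau\le C/(\zeta^2L)$.

*Proof.* See Appendix C. ∎

**Lemma 3 (Uniqueness of the Consistent Sequence).** The probability $\mu_n$ that some $b\ne a$ is consistent satisfies
$$\mu_n\le\frac{C\ell}{\sqrt m}+n\min\Big\{C\eta,\ m^{-\alpha}\Big(\frac{C^\ell}{m}\Big)^{d/2}\Big\}.$$

*Proof.* We may assume that $m$ exceeds a large constant. An *excursion of length $r\ge1$ from $j$* is a pair of increasing sequences $x_0,\dots,x_{r+1}$ and $y_0,\dots,y_{r+1}$ with
$$x_0=y_0=j,\qquad x_1\ne y_1,\qquad x_{r+1}=y_{r+1}.$$
Write $g_i=x_i-x_{i-1}$ and $g_i'=y_i-y_{i-1}$. Given $a_{t-1}=j$, the probability that $a_{t-1+i}=x_i$ for all $i$ is at most the *weight*
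$$\delta^{x_{r+1}-j-r-1}=\prod_{i=1}^{r+1}\delta^{(g_i-1)/2}\,\delta^{(g_i'-1)/2}.$$
Summing geometric series, the excursions of length $r$ from $j$ have total weight at most $C^r$. Those with $g_1,g_1',g_i,g_i'\ge h$ for some $i\ge2$ have total weight at most $C^r\delta^{2h}$.

For a consistent $b\neq a$, let $t$ be the first index where they differ. For any later index $t+r$ where they agree, their entries from $t-1$ to $t+r$ form an excursion. We take union bounds over $t$ and the excursion, using the independence of $S^n$ and $\mathbf D^{(1)}$.

*Disagreements near the ends.* Let $t+r$ be the next agreement after $t$. For $i\in[r]$, the distinct columns $x_i$ and $y_i$ contain equally many ones. Since $\max\{x_i,y_i\}$ is strictly increasing, Lemma 1(i) bounds the probability of this by $(C/\sqrt m)^r$. Hence the case $t\le\ell$ has probability at most
$$\ell\sum_{r\ge1}C^r(C/\sqrt m)^r\le C\ell/\sqrt m.$$
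By reversibility, the same bound covers a disagreement in the last $\ell$ indices. From now on, $b$ agrees with $a$ in the first and last $\ell$ indices.

*The first bound.* With the same $r$ and $J=(a_{t-\ell+1},\dots,a_{t-1})$, consistency requires $T(J,x_1)=T(J,y_1)$. This has probability at most $\eta$. Each of the other $r-1$ disagreements contributes a conditional factor $C/\sqrt m$. Summing over $t$ and the excursions gives $Cn\eta$.

*The second bound.* Now let $t+r$ be the first agreement with $r\ge\ell$. Then $t+r\le K$, and $x_i\neq y_i$ for $\ell<i\le r$. Let $V$ be the vector of Lemma 1(ii), extended by the coordinates $\mathbb 1_{[X_{x_i}=1]}-\mathbb 1_{[X_{y_i}=1]}$ for $\ell<i\le r$. Each added coordinate involves a column to the right of all those used before. By Lemma 1, the sum of $V$ over any set of at least $m/3$ rows has atoms at most
$$\psi_r=(C^\ell/m)^{d/2}(C/\sqrt m)^{r-\ell}.$$
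Consistency forces the sum over all rows to vanish. The union bound gives
$$n\sum_{r\ge\ell}C^r\psi_r\le n(C^\ell/m)^{d/2},$$
which settles the case $\alpha=0$.

Suppose $\alpha>0$, so that $\ell\ge2$ and $\gamma\ne0$. The two gap sequences have equal sums and $g_1\ne g_1'$. Thus there is a first $i\ge2$ with $g_i\neq g_i'$. Let $h=\min\{g_1,g_1',g_i,g_i'\}$, attained at the index $e\in\{1,i\}$, and put
$$W=\mathbb 1_{[X_{x_{e-1}}=X_{x_e}]}-\mathbb 1_{[X_{y_{e-1}}=X_{y_e}]}.$$
By (2), $|\mathbb EW|\ge(1-\nu)(1-|\gamma|)|\gamma|^h$. Consistency forces the sum of $W$ over all rows to vanish as well.

Split the rows into two nearly equal halves. In one half, the sum of $W$ must be zero or have the sign opposite to $\mathbb EW$. By Hoeffding's inequality, this has probability at most $\exp(-cm\gamma^{2h})$. Given that half, the sum of $V$ over the other half must take a prescribed value. The excursion is therefore consistent with probability at most $2\psi_r\exp(-cm\gamma^{2h})$.

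Since $\delta=|\gamma|^\alpha$, the union bound gains the factor
$$\sum_{h\ge1}\delta^{2h}\exp(-cm\gamma^{2h})=m^{-\alpha}\sum_{h\ge1}(m\gamma^{2h})^\alpha\exp(-cm\gamma^{2h})\le Cm^{-\alpha}.$$
The last step holds because $v^\alpha\exp(-cv)$ has uniformly bounded sums along geometric progressions of ratio $\gamma^2$. ∎

*Proof of achievability in Theorems 1–3.* Step 1 fails with probability at most $np_*^m$ if $k\ge2$, by (2). If $k=1$, it fails with probability at most $Cnm^{-(q-1)/2}$, by Lemma 1(ii). These terms and $\ell/\sqrt m$ vanish in every case below. It remains to bound the last term in Lemma 3.

*Theorem 1.* This term is $O(nm^{-\alpha-d/2})$, which vanishes when $m=\omega(m^*)$.

*Theorem 3(a).* Here $d\le\ell q^\ell\le(\log n)^{1-\zeta}$ for some $\zeta>0$ and all large $n$. Hence $C^{\ell d}=n^{o(1)}$, while $m^{d/2}\ge n^{1+\epsilon/2}$.

*Theorem 3(b).* The continuous function $\theta(\xi(\kappa)+\epsilon)+\kappa\Lambda(\theta)$ exceeds 1 on $(0,1]$. At 0 it equals $\kappa\log q>1$. Its minimum thus exceeds 1, and (4) gives $n\eta\to0$.

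*Theorem 3(c).* Since $\kappa\bar H>1$, Lemma 2 allows a choice of $\rho\le(\log n)^{-1-2\zeta}$ with $\tau\to0$, for some $\zeta>0$. If $m\le(\log n)^{1+\zeta}$, then (6) gives $\eta\le(p_*+o(1))^m$. Otherwise (5) applies. In both cases $n\eta\to0$.

*Theorem 2.* Choose $k=O(\log\log n)$ so that $\rho=(1-p_0)^L\le(\log n)^{-4}$. Then $\tau=0$. If $m\le(\log n)^2$, then (6) gives $\eta\le Cp_*^m$. Otherwise (5) gives $\eta\le\exp(-c(\log n)^2)$. ∎

## IV. Converse

We exhibit many places where a retained column can be exchanged with a deleted one without changing the observation. This follows the method of blocking configurations in shotgun assembly [9]. Equal columns, which drive Theorem 2, are also the obstruction to strong reconstruction in [10].

**Lemma 4 (Ambiguous Sites).** Suppose that $S^n$ determines a family of disjoint intervals of columns, called *sites*. Each site has a *move*, which exchanges two unequal entries of $S^n$ inside it, and an event determined by its columns in $\mathbf D^{(1)}$. Assume that:

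- given $S^n$, all these events have the same probability $p$;
- each event implies that two specified columns of its site contain equally many ones;
- making the moves at any set of sites whose events occur leaves the observation unchanged.

Let $\lambda$ be $p$ times the number of sites. If $\lambda\to\infty$ in probability, every detector has error probability tending to 1. If $\Pr(\lambda\ge\lambda_0)\to1$ for a constant $\lambda_0>0$, its error probability stays bounded away from 0. This holds even if $\boldsymbol\Theta_n$ is revealed.

*Proof.* Let $F$ count the events that occur. The posterior of $S^n$ is its prior restricted to the patterns that produce the observation. Moves preserve the prior, so the true pattern has posterior probability at most $2^{-F}$.

Fix $z\ge1$ and the observation. If the estimate has posterior probability at most $2^{-z}$, it is wrong with probability at least $1-2^{-z}$. Otherwise, it is wrong whenever $F\ge z$. Hence
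$$\Pr(\hat S^n\ne S^n)\ge(1-2^{-z})\Pr(F\ge z). \tag{7}$$

Condition on $S^n$ and list the events $E_1,E_2,\dots$ from left to right. For $i<i'$, Lemma 1(i) and (1) give
$$\Pr(E_{i'}|E_i)\le\min\big\{C/\sqrt m,\ (1+C|\gamma|^{i'-i})^m\,p\big\}.$$
Use the first bound for $i'-i\le C\log m+\sqrt\lambda$, and the second otherwise. Then $\mathbb EF=\lambda$ and
$$\operatorname{Var}F\le C\lambda(1+\sqrt\lambda)+C\lambda^2|\gamma|^{\sqrt\lambda}.$$
If $\lambda\to\infty$, Chebyshev's inequality gives $F\to\infty$ in probability. In general, $\Pr(F\ge1)\ge\lambda^2/\mathbb EF^2\ge c\min\{1,\lambda\}$. Both claims follow from (7). ∎

*Proof of the converse in Theorem 2.* Split $[n]$ into consecutive triples, and call a triple $j,j+1,j+2$ a site if its pattern is $(s,0,0)$. With high probability there are at least $cn$ sites. Choose $g\in\{1,2\}$ attaining equality in (2). The move exchanges $S_j$ and $S_{j+g}$, and the event is that columns $j$ and $j+g$ are identical. Such moves leave $\mathbf D^{(2)}$ unchanged. Lemma 4 applies with $\lambda\ge cnp_*^m$, along a subsequence if necessary. ∎

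*Proof of the converses in Theorems 1 and 3.* Theorem 3(c) follows from Theorem 2. For the other statements, we construct sites adapted to order $k$.

*The sites.* If $\alpha=0$, let $g=1$. Otherwise, let $g$ be the least positive integer with $m\gamma^{2g}\le1$. In both cases, $\delta^{2g}\ge\delta^2m^{-\alpha}$.

Extend $S^n$ to an infinite i.i.d. sequence. With high probability, its first $\lfloor(1-\delta)n/2\rfloor$ retained columns lie in $[n]$. Split them into consecutive groups of $2\ell+1$. The interval spanned by a group is a site if:

- all columns of the group have multiplicity $s$;
- its middle column $j$ has the retained neighbors $j-g$ and $j+2+g$;
- its other internal gaps take prescribed bounded values, equal to 1 unless stated otherwise.

The gaps are i.i.d. geometric and independent of the multiplicities. So the number of sites is binomial, with mean at least $c^\ell nm^{-\alpha}$. This mean tends to infinity in all the applications below.

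The move exchanges $S_j$ and $S_{j+2}$. Call the $\ell-1$ retained columns on either side of $j$ its *left and right contexts*. Let $T_j$ list the histograms of the $\ell$ runs of $\ell$ consecutive retained columns that contain $j$. Let $T_{j+2}$ be the same list with column $j+2$ in place of $j$. The event of the site is
$$E=\{T_j=T_{j+2}\}.$$

Consider a window of $\mathbf D^{(2)}$ that contains a copy of column $j$. To meet $\ell+1$ retained columns, it would need length at least $2+(\ell-1)s>k$. The histogram of every observed window affected by the move is thus determined by $T_j$. Hence the hypotheses of Lemma 4 hold.

*The probability of $E$.* Let $Q$ be the law under which the left context, the columns $j,j+1,j+2$, and the right context form three independent blocks with their true marginals. Let $\mathbf R$ consist of both contexts and column $j+1$. By reversibility, $T_j$ and $T_{j+2}$ are i.i.d. under $Q$ given $\mathbf R$.

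We claim that if there are sets $G(\mathbf R)$ of size at most $M$ with $Q(T_j\in G(\mathbf R))\ge3/4$, then
$$\Pr(E)\ge c/M. \tag{8}$$

If $\alpha=0$, then $Q$ is the true law of these columns, and we put $\mathcal L=1$. Otherwise, by (1), the density of the true law with respect to $Q$ is
$$\prod_{i=1}^m\big(1+\gamma^gf(D_{i,j-g},D_{i,j})\big)\big(1+\gamma^gf(D_{i,j+2},D_{i,j+2+g})\big).$$
Let $\mathcal L$ be this product with $D_{i,j+2}$ replaced by $D_{i,j}$. Then $\mathcal L$ is a function of $T_j$, and on $E$ it equals the density.

Under $Q$, the variable $\ln\mathcal L$ is the total of two sums, each of $m$ i.i.d. terms. Every term is distributed as $\ln(1+\gamma^gf(X,X'))$, with $X,X'$ independent of law $u$. Since $\mathbb Ef(X,X')=0$ and $1+\gamma^gf\ge p_0$, each term has mean at least $-C\gamma^{2g}$ and variance at most $C\gamma^{2g}$. As $m\gamma^{2g}\le1$, Chebyshev's inequality gives $Q(\mathcal L\ge c)\ge3/4$.

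Let $G'(\mathbf R)$ be the part of $G(\mathbf R)$ on which $\mathcal L\ge c$. By the Cauchy–Schwarz and Jensen inequalities,
$$\Pr(E)\ge c\,\mathbb E_Q\sum_{v\in G'(\mathbf R)}Q(T_j=v|\mathbf R)^2\ge\frac cM\,Q\big(T_j\in G'(\mathbf R)\big)^2\ge\frac c{4M}.$$
This proves (8). Thus, with high probability,
$$\lambda\ge c^\ell\,n\,m^{-\alpha}/M. \tag{9}$$

*Theorems 1 and 3(a).* Given $\mathbf R$, the list $T_j$ is determined by the $d$ counts of the basis functions $\chi$ that involve column $j$. Each count is binomial under $Q$. By Hoeffding's inequality, all of them lie within $\sqrt{m\ln(8d)/2}$ of their means with probability at least $3/4$. We may therefore take $M=(C\ell m)^{d/2}$.

For fixed $k$, (9) gives $\lambda=\Omega\big((m^*/m)^{\alpha+d/2}\big)$. Lemma 4 then proves the converse in Theorem 1, again along a subsequence if necessary.

In Theorem 3(a), we have $d\to\infty$ and $d\log(C\ell)=o(\log n)$. Hence $m^\alpha=n^{o(1)}$ and $\lambda\ge n^{\epsilon/2-o(1)}$.

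*Theorem 3(b).* Choose $\theta\in(0,1]$ with $\theta(\xi(\kappa)-\epsilon)+\kappa\Lambda(\theta)<1$. For a large constant $L_0$, use (11) in Appendix B to choose a set $J_0$ of size $L_0$ with
$$\log Z_{J_0}(\theta)\le L_0\Lambda(\theta)+C.$$
Prescribe the gaps of both contexts by repeating $J_0$ periodically. The constant in (9) now depends on $J_0$.

Each of the $\ell$ runs listed in $T_j$ consists of at most $\ell/L_0$ translates of $J_0$ and at most $4L_0+1$ other columns. By (10) in Appendix B and the independence of the three blocks, the law $Q'$ of one row of this run under $Q$ satisfies
$$\log\sum_wQ'(w)^\theta\le\ell\big(\Lambda(\theta)+C/L_0\big)+CL_0.$$
The expected number of words that occur in the run is at most
$$\sum_w\min\{1,mQ'(w)\}\le m^\theta\sum_wQ'(w)^\theta.$$

For large enough $L_0$, Markov's inequality now gives a $\zeta>0$ such that $T_j$ has at most $(\log n)^{1-\zeta}$ nonzero entries with $Q$-probability at least $3/4$. We may therefore take
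$$M=(1+\ell q^\ell m)^{(\log n)^{1-\zeta}}=n^{o(1)}.$$
Then (9) gives $\lambda\ge n^{1-o(1)}$, and Lemma 4 completes the proof. ∎

## V. Conclusion

The $\omega(n^4)$ requirement of [5] can be lowered to $\omega(n^2)$ with the same features, and no further. Joint histograms of any fixed order have an exact polynomial threshold. Orders beyond $s\log\log n/\bar H$ by any fixed factor attain the first-order limit $\log n/\log(1/p_*)$, which even knowledge of the row permutation does not improve.

These bounds concern exact recovery of the pattern without noise. They do not exclude matching the rows while part of the pattern remains uncertain. The window $\ell\sim\log\log n/\log q$, between Theorems 3(a) and 3(b), is left open.

## Appendix

### A. Proof of Lemma 1

We extract fair coins from the summands, as is classical for concentration functions [11]. Recall that $\mathrm{Binom}(M,1/2)$ has atoms at most $(M+1)^{-1/2}$.

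(i) The indicators of a one are conditionally independent, with means in $[p_0,1-p_0]$. Conditioning on all but one of them gives the bound $1-p_0$. Each indicator can be generated by using a fair coin with probability $2p_0$. With $M\sim\mathrm{Binom}(m',2p_0)$, the atoms are thus at most $\mathbb E(M+1)^{-1/2}\le(2p_0m')^{-1/2}$.

(ii) We first show that the $d$ coordinates are linearly independent functions. Draw an edge from $(a(A),z)$ to $(b(A),z)$ for each $(A,z)\in\mathcal A_t$. All in-degrees and out-degrees are at most one, so any cycle is directed.

Along a cycle, an iterate of the increasing map $a_i\mapsto b_i$ would send some set $a(A)$ onto itself, and hence fix $a_t$. This is impossible, because $a_t\ne b_t$ makes the orbit of $a_t$ strictly monotone. The graph is therefore a union of paths. Differences of basis functions along the edges of a forest are linearly independent.

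It follows that the vector takes $d$ linearly independent values $v_1,\dots,v_d$. It also takes the value 0, on a constant row. It involves at most $4\ell$ columns, so each of these values has probability at least $\beta=p_0^{4\ell}$.

Generate the vector by assigning its row to class $i\in[d]$ with probability $\beta/d$, and then choosing uniformly from $\{0,v_i\}$. Unassigned rows use the residual law. Let $M_i$ be the size of class $i$. Given the classes and the residual values, the sum determines how often each $v_i$ was chosen. Its atoms are thus at most $\mathbb E\prod_i(M_i+1)^{-1/2}$. The multinomial theorem gives
$$\mathbb E\prod_{i=1}^d\frac1{M_i+1}\le\frac{m'!}{(m'+d)!}\Big(\frac d\beta\Big)^d\le\Big(\frac d{\beta m'}\Big)^d.$$
The claim follows from the Cauchy–Schwarz inequality and $d\le\ell q^\ell$. ∎

### B. Properties of $\Lambda$ and $\xi$

We have $p_0\le\mathbf P^g(x,y)/u_y\le1/p_0$. Hence, if $J$ lies to the left of $J'$,
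$$p_0\le\frac{Z_{J\cup J'}(\theta)}{Z_J(\theta)Z_{J'}(\theta)}\le\frac1{p_0},\qquad0\le\theta\le1. \tag{10}$$
Fekete's lemma, applied in both directions, shows that $\Lambda$ exists and that
$$\Big|\log\inf_{|J|=L}Z_J(\theta)-L\Lambda(\theta)\Big|\le\log(1/p_0). \tag{11}$$
Since $p_0^L\le P_J(w)\le1$, the function $\Lambda$ is Lipschitz. Also $\Lambda(0)=\log q$ and $\Lambda(1)=0$. Therefore $1\le\xi(\kappa)<\infty$ for $\kappa>1/\log q$.

The Markov property gives $H(X_J)\ge|J|\bar H$, so Jensen's inequality yields $\Lambda(\theta)\ge(1-\theta)\bar H$. Thus $\xi(\kappa)=1$ if $\kappa\bar H\ge1$.

Taking consecutive columns bounds $\Lambda(\theta)$ above by the logarithm of the Perron eigenvalue of $[\mathbf P(x,y)^\theta]$. At $\theta=1$, this logarithm is zero and has derivative
$$\sum_{x,y}u_x\mathbf P(x,y)\log\mathbf P(x,y)=-\bar H.$$
Choosing $\theta$ close to 1 gives $\xi(\kappa)>1$ if $\kappa\bar H<1$.

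### C. Proof of Lemma 2

Fix $J,j,j'$, and divide the rows into classes according to their words on $J$. If $T(J,j)=T(J,j')$, then columns $j$ and $j'$ contain equally many ones in every class. Given all columns to the left of $j'$, these events are independent. By Lemma 1(i), each nonempty class contributes a factor of at most $1-p_0$.

For independently thrown balls, the indicators $I_w$ of nonempty bins are negatively associated [12]. In particular, $\mathbb E\prod_w(1-p_0)^{I_w}\le\prod_w\mathbb E(1-p_0)^{I_w}$. Since $\mathbb EI_w\ge c\min\{1,mP_J(w)\}$, we obtain
$$\Pr\big(T(J,j)=T(J,j')\big)\le\exp(-cN),\qquad N=\sum_w\min\{1,mP_J(w)\}. \tag{12}$$
Keeping only the words with $P_J(w)\le\rho$ proves (5).

For $\theta\in[0,1]$, consider the tilted law $P_J(w)^\theta/Z_J(\theta)$. It is a Markov chain whose transition probabilities are at least $p_0^2/q$. Indeed, its one-step weights lie in $[p_0,1]$, and the total weights of the continuations from any two states differ by a factor of at most $1/p_0$. Covariances along this chain therefore decay geometrically, uniformly in $J$ and $\theta$. Since $\log P_J(w)$ is a sum of $L$ bounded functions of adjacent symbols, the variable $Y=\log(mP_J(w))$ satisfies
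$$\operatorname{Var}_\theta Y\le CL. \tag{13}$$
The bound on $\tau$ follows from (13) at $\theta=1$, Chebyshev's inequality and $H(X_J)\ge L\bar H$.

Now let $\theta$ minimize $m^\theta Z_J(\theta)$ on $[0,1]$. Then $\mathbb E_\theta Y$ is zero if $0<\theta<1$, nonnegative if $\theta=0$, and nonpositive if $\theta=1$. In each case, the positive and negative parts of $Y$ satisfy
$$\theta Y^++(1-\theta)Y^-\le|Y-\mathbb E_\theta Y|.$$
By Jensen's inequality and (13),
$$N=m^\theta Z_J(\theta)\,\mathbb E_\theta2^{-\theta Y^+-(1-\theta)Y^-}\ge m^\theta Z_J(\theta)\,2^{-C\sqrt L}.$$
Together with (11) and (12), this proves (4).

For (6), we decompose permutations into cycles, as in [2]. If the histograms agree, each class has a permutation carrying its entries in column $j$ to those in column $j'$. Collect the cycles of length at least two from the classes with $P_J(w)\le\rho$.

Every row outside these cycles either has a word of probability greater than $\rho$, or has equal entries in columns $j$ and $j'$. This has probability at most $p_*+\tau$. Any $r$ specified rows share a word of probability at most $\rho$ with probability at most $\rho^{r-1}$. The rows are independent, and there are at most $m^r$ cycles of length $r$. A union bound over families of disjoint cycles gives
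$$\Pr\big(T(J,j)=T(J,j')\big)\le(p_*+\tau)^m\exp\Big(\sum_{r\ge2}\Big(\frac m{p_*}\Big)^r\rho^{r-1}\Big).$$
If $m\rho\le p_*/2$, the series is at most $2m^2\rho/p_*^2$. ∎
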